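\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{center}
{\Large\bf Optimal Weighted Moving Average Charts for\\[3pt] Transient Signals of Unknown Length}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:} The EWMA chart uses one weighted average for all signal lengths. We find the least possible cost of such a design, over all square summable weights and all alarm regions. The noise is independent standard normal in $N$ channels, the chart runs at the stationary state, and its false detection probability over $T$ steps is at most a fixed $\alpha$. A constant signal of any length $1\le L\le W=T^{\omega+o(1)}$, $0<\omega<1$, must be detected before it ends with a fixed probability $\beta>\alpha$. The price of a chart is the largest ratio, over $L$, of the signal energy it needs to that needed by the best procedure for length $L$. As $T\to\infty$, the least price is $(\kappa+o(1))\ln W$ when $N=o(\ln T)$ and when $N/\ln T\to\infty$. In each of the two regimes, the constant $\kappa<1/4$ is determined by a first order differential equation. The optimal weight at lag $k$ behaves like $k^{-1/2}$ times a function of $\ln k/\ln T$. For arbitrary $N$ the least price has order $\ln W$. By comparison, a GLRT chart with length dependent limits has price $1+o(1)$, and for $\omega<1/2$ the EWMA and MA charts have price at least of order $\sqrt W$.\\

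\noindent{\bf Keywords:} EWMA and GLRT procedures; False detection probability; Logarithmically correlated process; Power of detection; Transient signal; Weighted moving average.\\
\noindent{\bf Subject Classifications:} 62L10; 60G70

\section{Introduction}

Let $X_t$ be independent standard normal observations, scalar or vector valued, to which an unknown mean $\mu$ is added during $L$ consecutive steps. An alarm is wanted while this transient signal is present. Many charts in practical use compute a single weighted sum
\[
Y_t=\sum_{k\ge0}c_kX_{t-k}
\]
and raise an alarm when $Y_t$ falls in a fixed region. The EWMA chart (Roberts (1959)), the moving average (MA) chart (Bauer and Hackl (1978)) and the multivariate EWMA chart (Lowry et al. (1992)) are of this form. General weights were introduced by Lai (1974). The generalized likelihood ratio test (GLRT) chart is different, since it keeps a separate sum for every candidate length.

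The choice of weights has been discussed at length. Srivastava and Wu (1993), Han and Tsung (2004) and Wu and Wu (2022) compared exponential weights with likelihood ratio procedures for a persistent change. Apley and Chin (2007) optimized a general linear filter numerically for a specified signal. Sheu and Lin (2003) proposed a larger family of weights, whose merits were disputed by Knoth et al. (2022). For transient signals, Noonan and Zhigljavsky (2020) approximated the power of the MA chart, and Sokolov et al. (2023) studied likelihood ratio rules when the duration is unknown.

Wu and Siegmund (2022) proposed to compare charts at the stationary state, by their power of detection (POD) for a given false detection probability (FDP). In their simulations, with lengths between 10 and 50, the EWMA chart did about as well as the GLRT chart. They recommended it, with a hard threshold when few channels change, because its design needs no reference length. This leads to the question studied here. How well can one weighted average serve all signal lengths, and which weights do it best?

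We measure a chart by its price, the factor by which it inflates the detectable signal energy at the least favorable length $L\le W$. If $W$ is fixed and false alarms become very rare, the problem reduces to that of a maximin linear contrast, as in Abelson and Tukey (1963), Gastwirth (1966) and Zucker and Lakatos (1990). Inverse square root weights and a logarithmic loss already occur in that literature. In our setting they give the price $\frac14\ln W+O(1)$.

This reduction fails when $W$ is a power of the false alarm horizon. The noise of a chart with such weights is logarithmically correlated, and its maximum during a long signal is a positive fraction of the alarm limit. The noise therefore helps to detect the signal, by an amount that depends on the weights. Our main result is the exact asymptotic price in this situation, in low and in high dimension, together with weights that attain it. The lower bound allows weights of any sign and of infinite range, and any Borel alarm region. To prove it, we imitate a detectable signal by a slowly growing one that has the same effect on $Y_t$ at the alarm time, and we show that pure noise produces such imitations too often.

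Some of the tools are borrowed. The leading order of the maximum of a Gaussian field with a scale dependent variance profile is known for tree models (Bovier and Kurkova (2004), Fang and Zeitouni (2012)), and truncation along the path goes back to Bramson (1978). Division by a mean clump size is the device of Aldous (1989). Changes of measure indexed by the alarm time are used by Siegmund and Yakir (2000). The versions needed here are proved below.

Section 2 presents the optimal weights and the one-dimensional result. Section 3 treats multivariate charts, gives bounds on the FDP, and compares the optimal chart with the EWMA, MA and GLRT charts. Section 4 considers signals in a small portion of the channels. The proofs of the exact constants are in the Appendix.

\section{One-dimensional Charts}
\subsection{Definitions}

Under $P_0^*$ the variables $X_t$, $t\in\mathbb Z$, are independent $N(0,1)$, and $\F_t=\sigma(X_s:s\le t)$. Under $P_\mu^*$ the constant $\mu$ is added to $X_1,\dots,X_L$. A {\em stationary procedure} raises an alarm at time $t$ when $(X_t,X_{t-1},\dots)$ belongs to a fixed measurable set. We write $\tau$ for its first alarm at a time $t\ge1$. A {\em weighted moving average (WMA) chart} is the special case
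\[
\tau=\inf\{t\ge1:Y_t\in\mathcal S\},\qquad Y_t=\sum_{k\ge0}c_kX_{t-k},
\]
where $\sum c_k^2<\infty$ and $\mathcal S$ is a Borel set. At a time $1\le t\le L$ the signal moves $Y_t$ by $C(t)\mu$, where $C(t)=c_0+\dots+c_{t-1}$.

Fix $0<\alpha<\beta<1$. A procedure is called {\em admissible} if its FDP satisfies $P_0^*(\tau\le T)\le\alpha$. Its {\em detectable energy} at length $L$ is
\begin{equation}\label{energy}
e(L)=\inf\{e:\ P_\mu^*(\tau\le L)\ge\beta\ \text{ whenever } L\|\mu\|^2\ge e\}.
\end{equation}
The best procedure for a given $L$ needs asymptotically $e_0(L)=2\ln(T/L)$; see Proposition \ref{bench}. The {\em price} of a procedure is
\[
R=\max_{1\le L\le W}\frac{e(L)}{e_0(L)},
\]
and $R^*$ is the infimum of $R$ over admissible WMA charts. The weights and the region may depend on all the design parameters, but not on $L$ or $\mu$. All limits are taken as
\[
H=\ln T\to\infty,\qquad (\ln W)/H\to\omega\in[0,1).
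\]

\subsection{The optimal weights}

The index $q=1$ below is used in low dimension and $q=2$ in high dimension. For $0<\omega<1$ and $r>0$, consider on $[0,\omega]$ the equation
\begin{equation}\label{ode}
A'(u)=\frac{\Gamma(u)^{2/q}}{4r},\quad A(0)=0,\qquad
\Gamma(u)=\frac{1-\sqrt{uB(u)}}{\sqrt{1-u}},\quad B=1-(1-A)_+^q .
\end{equation}

\begin{lemma}\label{odelem}
There is exactly one $r$ for which the solution satisfies $A(\omega)=1$. For this $r$, we have $B(u)\ge u$, the function $\Gamma$ is positive and nonincreasing, and $A$ and $B$ are concave.
\end{lemma}

\noindent{\bf Proof.} As a function of $(u,A)$, $\Gamma^{2/q}$ is continuous, lies between two positive constants, and is nonincreasing in $A$. Hence the solution exists, is unique, and is continuous in $r$. Where two solutions meet, the one with smaller $r$ has the larger slope. So $A(\omega)$ decreases strictly from $\infty$ to $0$ as $r$ increases.

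At any point where $B(u)=u$, (\ref{ode}) gives $B'(u)=q(1-u)/(4r)$, which is strictly decreasing in $u$. Suppose that $B(u)<u$ somewhere. Since $B(0)=0$ and $B(\omega)>\omega$, there are two such points $u'<u''$ with $B'(u')\le1\le B'(u'')$, a contradiction. Finally, $\Gamma$ decreases in $B$, and its partial derivative in $u$ is $(1-\sqrt{B/u})/(2(1-u)^{3/2})\le0$. Thus $\Gamma$ is nonincreasing, so $A$ is concave, and so is $B$. \qed\\

From now on $r$ has this value, and we put
\[
\kappa_q(\omega)=\frac r\omega=\frac1{4\omega}\int_0^\omega\Gamma(u)^{2/q}\,du ,
\]
so that $\kappa_q(\omega)\ln W\sim rH$. Let $u_n=\min(\omega,(\ln n)/H)$ and define
\begin{equation}\label{weights}
\delta_k=\text{const}\cdot(\sqrt{k+1}-\sqrt k)\,\Gamma(u_{k+1})^{1/q},\quad 0\le k<W,
\end{equation}
with $\delta_k=0$ for $k\ge W$ and $\sum\delta_k^2=1$. These weights are nonincreasing. Write $D(n)=\delta_0+\dots+\delta_{n-1}$. Uniformly in $1\le n\le W$,
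\begin{equation}\label{west}
\sum_{k<n}\delta_k^2=A(u_n)+o(1),\qquad D(n)^2\sim\frac{n\,\Gamma(u_n)^{2/q}}{rH},\qquad n\delta_{n-1}^2=O(1/H).
\end{equation}
Indeed, $(\sqrt j-\sqrt{j-1})^2=1/(4j)+O(j^{-2})$. Before normalization the first sum is therefore $\frac H4\int_0^{u_n}\Gamma^{2/q}+o(H)=rHA(u_n)+o(H)$. In $D(n)$ the terms with $k+1\le n/H$ are negligible, and the others have $u_{k+1}=u_n+o(1)$.

\subsection{POD and the least price}

\begin{theorem}\label{one}
For one-dimensional observations and $0<\omega<1$,
\[
R^*=(\kappa_1(\omega)+o(1))\ln W .
\]
This price is attained by the weights (\ref{weights}) with $q=1$ and the alarm region $|Y_t|>\sqrt{2\ln(2T/\alpha)}$.
\end{theorem}

The proof is in the Appendix. The following informal account explains (\ref{ode}). Let $A(u)$ be the share of the squared weights at lags below $L=T^u$. The alarm limit is about $\sqrt{2H}$. During a signal of length $L$, the noise from these lags reaches about $\sqrt{2HuA(u)}$, and the signal has to supply only the difference. Since $C(L)^2\approx4LA'(u)/H$, the ratio $e(L)/e_0(L)$ is about $H\Gamma(u)^2/(4A'(u))$. Equation (\ref{ode}) makes this ratio the same for all lengths.\\

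\noindent{\bf Remark.} From $u\le B(u)\le1$ we get $(1-\sqrt u)/(1+\sqrt u)\le\Gamma(u)^2\le1-u$. Hence
\[
\frac{3-4\ln2}4\le\kappa_1(\omega)\le\frac{2-\omega}8,\qquad \frac{4-\pi}8\le\kappa_2(\omega)<\frac14 .
\]
As $\omega\to0$ we have $A(u)=(1+O(\sqrt\omega))u/\omega$, and so $4\kappa_1(\omega)=1-\sqrt\omega+O(\omega)$.

\section{Multivariate Charts}
\subsection{Definitions and the least price}

Now let $X_t$ be $N(0,I_N)$ under $P_0^*$, where $N$ may depend on $T$. The signal $\mu\in\mathbb R^N$ has an unknown direction. A WMA chart applies the same weights to every channel, and $\mathcal S$ is any Borel subset of $\mathbb R^N$. More generally, a chart with {\em $m$ filters} computes $m$ weighted sums and has an alarm region in $\mathbb R^{mN}$.

Let $\varphi_N(h)$ be the positive root $e$ of $e-N\ln(1+e/N)=2h$. This function is concave and increasing, and
\begin{equation}\label{phi}
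\max(2h,2\sqrt{Nh})\le\varphi_N(h)\le2h+2\sqrt{Nh}.
\end{equation}
We define the price as before, with
\[
e_0(L)=\varphi_N(\ln(T/L)).
\]
Uniformly in $L\le W$, we have $e_0(L)\sim2\ln(T/L)$ if $N=o(H)$, and $e_0(L)\sim2\sqrt{N\ln(T/L)}$ if $N/H\to\infty$. For every $N$, concavity gives $e_0(W)\ge(1-\omega-o(1))e_0(1)$.

The next statement justifies this benchmark. It is a sequential form of familiar facts on multiscale scans (D\"umbgen and Spokoiny (2001), Chan and Walther (2013)). A proof is included in the Appendix.

\begin{prop}\label{bench}
Let $0\le\omega<1$ and let $N$ be arbitrary. Every admissible stationary procedure has $e(L)\ge(1-o(1))e_0(L)$, uniformly in $L\le W$. There is an admissible GLRT chart with length dependent limits whose price is $1+o(1)$.
\end{prop}

\begin{theorem}\label{multi}
Let $0<\omega<1$.\\
(i) If $N=o(\ln T)$, then $R^*=(\kappa_1(\omega)+o(1))\ln W$.\\
(ii) If $N/\ln T\to\infty$, then $R^*=(\kappa_2(\omega)+o(1))\ln W$.\\
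These prices are attained by the weights (\ref{weights}), with $q=1$ and $q=2$ respectively, and the alarm region $\|Y_t\|^2>N+\varphi_N(\ln(T/\alpha))$.
\end{theorem}

The proof is in the Appendix. Part (ii) puts no upper bound on $N$.

\subsection{False detection probability}

We first record two facts on a single normal vector. Uniformly in $N$, as $h\to\infty$,
\begin{equation}\label{chi}
e^{-h-O(\sqrt h)}\le P(\chi_N^2>N+\varphi_N(h))\le e^{-h}.
\end{equation}
The upper bound is Chernoff's. For the lower bound, multiply the variance by $a=1+\varphi_N(h)/N$. The event that the squared norm lies in $(aN,a(N+\sqrt{N/h})]$ then has probability at least a constant times $h^{-1/2}$, and on it the likelihood ratio is at most $e^{h+1+\sqrt h}$.

Let $\Psi(e,h)$ be the power of the chi-square test of level $e^{-h}$ at noncentrality $e$. By the Neyman--Pearson lemma, no test of that level has a larger average power when the direction of the mean is uniform. A noncentral chi-square variable has mean $N+e$ and variance $2N+4e$. So (\ref{phi}), (\ref{chi}) and Chebyshev's inequality give
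\begin{equation}\label{psi}
\Psi(\rho\varphi_N(h),h)\to0\ \ (\rho<1),\qquad \Psi(\rho\varphi_N(h),h)\to1\ \ (\rho>1),
\end{equation}
as $h\to\infty$, uniformly in $N$. The second limit also holds for the test with critical value $N+\varphi_N(h)$.

All our lower bounds on crossing probabilities use the following inequality.

\begin{lemma}\label{clump}
Let the events $\mathcal B_t$ and the variables $\Lambda_t\ge0$, $1\le t\le n$, be adapted to a filtration $(\F_t)$, with $\Lambda_t=0$ outside $\mathcal B_t$. If $\sum_{t=s}^nE[\Lambda_t|\F_s]\le K$ almost surely for every $s$, then $P(\bigcup_t\mathcal B_t)\ge K^{-1}\sum_tE\Lambda_t$.
\end{lemma}

\noindent{\bf Proof.} If $\sigma$ is the first $t$ at which $\mathcal B_t$ occurs, then $\sum_t\Lambda_t=\sum_s\one\{\sigma=s\}\sum_{t\ge s}\Lambda_t$. Condition the term with index $s$ on $\F_s$. \qed

\begin{lemma}\label{cond}
For an admissible stationary procedure and an integer $1\le l\le T$, let $p$ be the conditional probability under $P_0^*$, given $\F_0$, of an alarm in $(0,l]$. Then $P_0^*(p>Hl/T)\le\alpha(1+2/H)$.
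\end{lemma}

\noindent{\bf Proof.} Take $n=\lfloor T/l\rfloor$ consecutive blocks of length $l$. Let $\mathcal B_j$ be the event of an alarm in block $j$, and $p_j$ its conditional probability at the start of that block. Put $\Lambda_j=\one_{\mathcal B_j}\one\{p_j>Hl/T\}/p_j$. Then $\Lambda_j\le T/(Hl)\le2n/H$, and its conditional mean at the start of the block is $\one\{p_j>Hl/T\}$. Apply Lemma \ref{clump} with $K=n(1+2/H)$. \qed\\

Let $\one_t\in\mathbb R^W$ be the indicator of the lags $0,\dots,t-1$. For a chart with $m$ filters, let $\pi(t)$ be the length of the projection of $\one_t$ on the span of the $m$ truncated weight vectors $(c_0,\dots,c_{W-1})$. For one filter, $\pi(t)^2=C(t)^2/\sum_{k<W}c_k^2$.

\begin{lemma}\label{snap}
Consider admissible charts with any number of filters and finite price $R$. If $L\le W$ and $\limsup(\ln L)/H\le\omega'<1-\omega$, then
\[
\frac RL\max_{t\le L}\pi(t)^2\ge(\sqrt{1-\omega}-\sqrt{\omega'})^2-o(1).
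\]
\end{lemma}

\noindent{\bf Proof.} Let $\mu$ have a uniform direction and energy $L\|\mu\|^2=(1+1/H)Re_0(L)$. Put $h=\ln(T/(2HW))$. By Lemma \ref{cond}, outside an $\F_{-W}$-measurable event of probability at most $\alpha+o(1)$, the conditional null probability of an alarm in $(-W,W]$ is at most $e^{-h}$.

Fix $t\le L$ and let $f$ be the projection of $\one_t$. Adding $f_k\mu$ to $X_{t-k}$ for $k<W$ has the same effect on all filters at time $t$ as the signal has. So outside the exceptional event, the conditional probability of an alarm at $t$ under the signal is at most $\Psi(\pi(t)^2\|\mu\|^2,h)$. Since the POD is at least $\beta$, there is a $t\le L$ for which $x=\pi(t)\|\mu\|$ satisfies $\Psi(x^2,h)\ge(\beta-\alpha-o(1))/L$.

Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski averages of convex sets. Applied to translates of a ball, it shows that $y\mapsto\Phi^{-1}(\Psi(y^2,h))$ is convex. This function equals $-\sqrt{2H}(\sqrt{1-\omega}+o(1))$ at $0$, and it is at least $-\sqrt{2H}(\sqrt{\omega'}+o(1))$ at $x$. By (\ref{psi}) it is eventually negative at $\sqrt{\rho e_0(W)}$, for each $\rho<1$. Hence
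\[
x\ge\bigl(1-\sqrt{\omega'/(1-\omega)}-o(1)\bigr)\sqrt{e_0(W)} .
\]
Now use $e_0(W)\ge(1-\omega-o(1))e_0(L)$. \qed

\subsection{Comparison of charts}

The following bounds hold in every dimension, including the range $N\asymp\ln T$ that Theorem \ref{multi} omits. Put
\[
\sigma_W^2=\sum_{j=1}^W(\sqrt j-\sqrt{j-1})^2=\tfrac14\ln W+O(1).
\]

\begin{theorem}\label{comp}
Let $N$ be arbitrary.\\
(i) If $\omega=0$, which includes fixed $W$, then $R^*\sim\sigma_W^2$.\\
(ii) If $0\le\omega<1$ and $1\le m\le\ln T$, then for large $T$ the least price of an admissible chart with $m$ filters lies between two positive multiples of $1+(\ln W)/m$. The multiples depend only on $\omega$.\\
(iii) If $\omega<1/2$, every admissible chart with EWMA, MA or truncated EWMA weights, and with any alarm region, has
\[
R\ge\tfrac12\bigl((\sqrt{1-\omega}-\sqrt\omega)^2-o(1)\bigr)\sqrt W .
\]
\end{theorem}

\noindent{\bf Proof.} {\em Upper bounds.} For integers $1\le a\le b$, take $c_k=a^{-1/2}$ for $k<a$, $c_k=\sqrt{k+1}-\sqrt k$ for $a\le k<b$, and $c_k=0$ otherwise. Then $C(L)=\sqrt L$ for $a\le L\le b$, and $\sum c_k^2\le1+\frac14\ln(b/a)$. Cover the lengths $1,\dots,W$ by $m$ such ranges with $b/a\le W^{1/m}$, and normalize each filter to unit variance. Raise an alarm when one of the squared norms exceeds $N+\varphi_N(\ln(mT/\alpha))$. This chart is admissible by (\ref{chi}). Applying (\ref{psi}) at time $L$ shows that its price is at most $(1+o(1))(1+\ln W/(4m))/(1-\omega)$. For $m=1$ the bound is $(1+o(1))\sigma_W^2/(1-\omega)$.

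{\em Lower bound in (i).} Normalize $\sum_{k<W}c_k^2=1$. Let
\begin{equation}\label{cstar}
C^*(n)=\max_{t\le n}|C(t)|=\epsilon_nC(\nu_n),\qquad 1\le\nu_n\le n,\quad\epsilon_n=\pm1 .
\end{equation}
Write the decreasing vector $(\sqrt{k+1}-\sqrt k)_{k<W}$ as $\sum_nw_n\one_n$ with $w_n\ge0$. It dominates $f=\sum_nw_n\epsilon_n\one_{\nu_n}$ in absolute value, entry by entry. With $\theta=\min_nC^*(n)/\sqrt n$, we get
\[
\sigma_W\ge\langle f,c\rangle=\sum_nw_nC^*(n)\ge\theta\sum_nw_n\sqrt n=\theta\sigma_W^2 .
\]
Apply Lemma \ref{snap} at the minimizing $n$.

{\em Lower bound in (ii).} The price does not increase when $W$ is reduced. Replacing $W$ by $\lfloor T^{1/3}\rfloor$ if necessary, we may assume $\omega<1/2$. For each $j\ge0$ with $4^j\le W$, let $t_j\le4^j$ maximize $\pi$. The vectors $2^{-j}\one_{t_j}$ have inner products in $[0,2^{-|i-j|}]$, so their Gram matrix has norm at most 3. It follows that $\sum_j4^{-j}\pi(t_j)^2\le3m$. Lemma \ref{snap} bounds $R$ below by a multiple of $(\ln W)/m$, and $R\ge1-o(1)$ by Proposition \ref{bench}.

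{\em Part (iii).} These weights are $c_k=x^k\one\{k<w\}$ with $0\le x\le1$ and $1\le w\le\infty$. With $S=\sum_{k<W}c_k^2$ we have $C(W)\le(1+x)S$. Thus $\pi(1)^2=1/S$ and $\max_t\pi(t)^2\le4S$. Multiply the bounds of Lemma \ref{snap} for $L=1$ and $L=W$. \qed

\section{Signals in a Small Portion of the Channels}

Suppose that at most $N_1$ of the $N$ channels change, and restrict (\ref{energy}) to such $\mu$. The hard threshold and weighted EWMA charts of Wu and Siegmund (2022) are WMA charts with nonspherical alarm regions. For sufficiently sparse signals, a suitable region removes the effect of the dimension. No region removes the cost of the unknown length.

\begin{theorem}\label{sparse}
Let $0<\omega<1$ and $N_1\ln(eN/N_1)=o(\ln T)$, and take $e_0(L)=2\ln(T/L)$. Then Proposition \ref{bench} remains valid, and
\[
R^*=(\kappa_1(\omega)+o(1))\ln W .
\]
This price is attained by the weights (\ref{weights}) with $q=1$, with an alarm when the sum of the $N_1$ largest squared components of $Y_t$ exceeds $N_1+\varphi_{N_1}\bigl(\ln\bigl(\binom N{N_1}T/\alpha\bigr)\bigr)$.
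\end{theorem}

The proof is in the Appendix. It uses Lemma \ref{snap}, which also holds in this setting. To see this, give $\mu$ the fixed direction of the first coordinate, and replace $\varphi_N(h)$ by $2h$ and $\Psi(e,h)$ by $\Phi(\sqrt e+\Phi^{-1}(e^{-h}))$. Then (\ref{psi}) holds and $\Phi^{-1}(\Psi(y^2,h))$ is linear in $y$, so the proof is unchanged.

\section{Conclusion}

When signal lengths range from 1 to a power $W$ of the false alarm horizon, the best single weighted average loses a factor of order $\ln W$ in signal energy. Exponential and rectangular weights lose a power of $W$. We determined the constant and optimal weights when the dimension is small or large compared with $\ln T$, and for very sparse signals. A fixed number of additional filters, such as a supplementary Shewhart chart, does not change the order of the loss. The number of filters needed for a bounded price has order $\ln W$.

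These results are asymptotic. They do not conflict with the simulations of Wu and Siegmund (2022), where the lengths differ by a factor of at most five. We have not found the exact constant for $N\asymp\ln T$ with $\omega>0$, or for more than one filter. The lower bounds for WMA charts do not apply to nonlinear recursions such as the CUSUM, or to weights that vary with time.

\section{Appendix}

\subsection{Proof of Proposition \ref{bench}}

Let $\mu$ have a uniform direction and energy $\rho e_0(L)$ with $\rho<1$. Condition on $\F_0$ and apply Lemma \ref{cond} with $l=L$. The average POD is at most
\[
\alpha+o(1)+\Psi\bigl(\rho e_0(L),\ln(T/(HL))\bigr)=\alpha+o(1),
\]
by (\ref{psi}). This is eventually below $\beta$, which proves the first statement.

For the second, let $Z(s,t)=\|X_{s+1}+\dots+X_t\|^2-N(t-s)$ and fix $\varepsilon>0$. Raise an alarm at $t$ if $Z(t-w,t)>(1+\varepsilon)we_0(w)$ for some $w\le W$. Chebyshev's inequality at $t=w=L$ gives $e(L)\le(1+2\varepsilon)e_0(L)$ for large $T$.

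To bound the FDP, group the windows with $2^j\le w<2^{j+1}$ into cells in which each endpoint ranges over $\max(1,\lfloor2^j/H\rfloor)$ consecutive values. There are $O(H^2T/2^j)$ cells, and the lengths in one cell agree up to a factor $1+O(1/H)$. In a cell, $Z$ is a martingale as either endpoint moves outward. Doob's $L^2$ inequality, applied once for each endpoint, shows that $E\max e^{yZ}$ is at most 16 times the value of $Ee^{yZ}$ for the longest window. By Chernoff's bound, a cell gives an alarm with probability at most $(T/2^j)^{-1-\varepsilon/2}$ for large $T$. The FDP is therefore $O(H^3(T/W)^{-\varepsilon/2})=o(1)$. Let $\varepsilon$ tend to zero slowly.

In the setting of Theorem \ref{sparse}, use a fixed direction for the lower bound. For the upper bound, apply the above rule to each of the $\binom N{N_1}=e^{o(H)}$ sets of $N_1$ channels. \qed

\subsection{Upper bounds in Theorems \ref{one}, \ref{multi} and \ref{sparse}}

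In the rest of the Appendix, $q=1$ refers to the setting of Theorem \ref{sparse}. It contains the settings of Theorems \ref{one} and \ref{multi}(i), as the case $N_1=N$. The value $q=2$ refers to Theorem \ref{multi}(ii). For $u\in[0,\omega]$ put
\[
\lambda=\sqrt{u/B(u)}\in[0,1],\qquad G=1-\lambda B(u)=\Gamma(u)\sqrt{1-u}>0,
\]
with $\lambda=0$ if $u=0$. Thus $\lambda B(u)=\sqrt{uB(u)}$ and $\lambda^2B(u)=u$.

The proposed charts are admissible by a union bound. Their limits for the squared statistic are $(2+o(1))H$ if $q=1$, and $N+(2+o(1))\sqrt{NH}$ if $q=2$. Fix $\rho>1$. It is enough to show that the POD tends to one along every sequence of signals with $u_L\to u$ and $L\|\mu\|^2\ge\rho rHe_0(L)$.

Let $v=\mu/\|\mu\|$, and let $I$ be the set of integers in $(L-L/H,L]$. By (\ref{west}), uniformly in $t\in I$,
\begin{equation}\label{sig}
D(t)^2\|\mu\|^2\ge(\rho-o(1))\cdot
\begin{cases}2HG^2,&q=1,\\ 2\sqrt{NH}\,G,&q=2.\end{cases}
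\end{equation}
Let $Y_t$ denote the filtered noise alone. Put $Z_t=\langle Y_t,v\rangle$ if $q=1$, and $Z_t=\sqrt2(\|Y_t\|-\sqrt N)$ if $q=2$. We shall prove that, with probability tending to one,
\begin{equation}\label{noise}
\max_{t\in I}Z_t\ge\sqrt{2H}\,(\lambda B(u)-o(1)).
\end{equation}
This suffices. If $q=1$, the projection of $Y_t+D(t)\mu$ on $v$ then reaches $\sqrt{2H}(1+(\sqrt\rho-1)G-o(1))$, which causes an alarm. If $q=2$, then $\max_I|\langle Y_t,v\rangle|=O_p(\sqrt H)$ is negligible compared with $D(t)\|\mu\|$. So $\|Y_t+D(t)\mu\|^2$ reaches $N+2\sqrt{NH}(1+(\rho-1)G-o(1))$, which again causes an alarm.

To prove (\ref{noise}), fix $t\in I$ and write
\[
Y_t(j)=\sum_{i\le j}\delta_{t-i}X_i,\qquad V_j=\sum_{i\le j}\delta_{t-i}^2 .
\]
Then $V_t=1$ and $V_0^q=1-B(u)+o(1)$. Define a measure $P_t$ under which, for $1\le j\le t$, the conditional law of $X_j$ given $\F_{j-1}$ is $N(h_j,I_N)$, where
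\[
h_j=\lambda\sqrt{2H}\,\delta_{t-j}v\quad(q=1),\qquad
h_j=\vartheta\,\delta_{t-j}Y_t(j-1),\ \ \vartheta=2\lambda\sqrt{H/N}\quad(q=2).
\]
Its likelihood ratio $\ell_t(s)$ on $\F_s$ satisfies
\[
\ln\ell_t(s)=\frac12\sum_{j=1}^s\|h_j\|^2+\sum_{j=1}^s\langle h_j,X_j-h_j\rangle .
\]

If $q=1$, the first term is $\lambda^2H(V_s-V_0)$. Under $P_t$, the variable $Z_t$ is normal with mean $\lambda\sqrt{2H}(1-V_0)$ and variance one.

If $q=2$, the components of $Y_t(j)$ under $P_t$ are independent centered normal variables. Their variance satisfies $\tilde V_j=(1+\vartheta\delta_{t-j}^2)^2\tilde V_{j-1}+\delta_{t-j}^2$ with $\tilde V_0=V_0$, so $V_j\le\tilde V_j\le e^{2\vartheta}V_j$. Since $\sum\delta_k^4=o(1)$,
\[
2\sum_{j=1}^s\delta_{t-j}^2V_{j-1}=V_s^2-V_0^2+o(1).
\]
Each $\|h_j\|^2$ is a multiple of a $\chi_N^2$ variable. The expected sum of the absolute deviations of the $\|h_j\|^2$ from their means is thus $O(H/\sqrt N)$. Hence the first term of $\ln\ell_t(s)$ is $\lambda^2H(V_s^2-V_0^2)+o_p(H)$, uniformly in $s$. The recursion also gives $\tilde V_t\ge1+\vartheta(1-V_0^2-o(1))$.

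In both cases the second term of $\ln\ell_t(s)$ is a $P_t$-martingale with variance $O(H)$. So under $P_t$, uniformly in $t\in I$, we have $Z_t\ge\sqrt{2H}\lambda B(u)-o_p(\sqrt H)$ and, simultaneously for $1\le s\le t$,
\[
\ln\ell_t(s)\le\lambda^2H\bigl(B(u)-B(u_{t-s+1})\bigr)+o_p(H)\le\ln\frac L{t-s+1}+o_p(H).
\]
The last step uses $\lambda^2B(x)\ge\min(x,u)$, which follows from the concavity of $B$.

Fix $\varepsilon>0$ and let $\mathcal B_t=\{Z_t\ge\sqrt{2H}(\lambda B(u)-\varepsilon)\}$. Put
\[
\Lambda_t=\ell_t(t)\,\one_{\mathcal B_t}\,\one\{\ell_t(s)\le e^{\varepsilon H}L/(t-s+1)\text{ for }1\le s\le t\}.
\]
For large $T$ we have $E_0^*\Lambda_t\ge1/2$ and $E_0^*[\Lambda_t|\F_s]\le e^{\varepsilon H}L/(t-s+1)$. Since $|I|\ge L/H$, Lemma \ref{clump} gives $P_0^*(\bigcup_I\mathcal B_t)\ge e^{-2\varepsilon H}$.

The variable $\max_IZ_t$ is a $\sqrt2$-Lipschitz function of the noise. By Gaussian concentration (Boucheron et al. (2013)), it deviates from its median by more than $y$ in a given direction with probability at most $e^{-y^2/4}$. So its median is at least $\sqrt{2H}(\lambda B(u)-\varepsilon-2\sqrt\varepsilon)$, and it lies within $O_p(1)$ of that median. As $\varepsilon$ is arbitrary, (\ref{noise}) follows. \qed

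\subsection{Lower bounds in Theorems \ref{one}, \ref{multi} and \ref{sparse}}

Suppose that, along a sequence of values of $T$, some admissible WMA charts have $\limsup R/(rH)<\rho^2$ with $0<\rho<1$. We show that their FDP is at least $\beta-o(1)$, which is a contradiction.

Lemma \ref{snap} with $L=1$ shows that $c_0\ne0$. After rescaling the weights and the region, it gives
\begin{equation}\label{c0}
\sum_{k<W}c_k^2=1,\qquad |c_0|^{-1}=O(\sqrt H).
\end{equation}

\noindent{\bf Step 1. Choice of the signal.} With the notation (\ref{cstar}), let
\[
\theta=\min_{n\le W}\frac{C^*(n)}{D(n)}>0,
\]
and let $L$ attain the minimum. Pass to a subsequence on which $u_L\to u$, and define $\lambda$ and $G$ as before. Put $w_n=\delta_{n-1}-\delta_n\ge0$, so that $\delta=\sum_{n=1}^Ww_n\one_n$. Define
\[
f^1=\sum_{n=1}^Ww_n\epsilon_n\one_{\nu_n},\qquad f^2=\sum_{n=L+1}^Ww_n\epsilon_n\one_{\nu_n},\qquad\gamma_i=\langle f^i,c\rangle\ge0 .
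\]
Then $|f^i_k|\le\delta^{(i)}_k$, where $\delta^{(1)}_k=\delta_k$ and $\delta^{(2)}_k=\delta_{\max(k,L)}$. Since $C^*(n)\ge\theta D(n)$, we have $\gamma_i\ge\theta\langle\delta^{(i)},\delta\rangle$. Thus $\gamma_1\ge\theta$ and $\gamma_2\ge\theta(1-A(u)-o(1))$. With $a_1=1-\lambda$ and $a_2=\lambda$, it follows that
\begin{equation}\label{gain}
a_1\gamma_1^q+a_2\gamma_2^q\ge\theta^q(G-o(1)).
\end{equation}

Define a pair $U=(U_1,U_2)$ of vectors in $\mathbb R^N$ by
\[
U_i=\rho\sqrt{2H}\,a_iv\quad(q=1),\qquad U_i=\bigl(2\rho a_i\sqrt{H/N}\bigr)^{1/2}\zeta_i\quad(q=2).
\]
Here $v$ is the first coordinate vector, and $\zeta_1,\zeta_2$ are $N(0,I_N)$ vectors, independent of each other and of the noise. Put
\[
\mu=(\gamma_1U_1+\gamma_2U_2)/C^*(L).
\]
By (\ref{west}), (\ref{gain}) and $C^*(L)=\theta D(L)$, we have $L\|\mu\|^2\ge(\rho^{2/q}-o_p(1))rHe_0(L)$. This exceeds $e(L)$ with probability tending to one.

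For $1\le t\le L$, let $\mathcal E_t(U)$ be the set of noise paths on which, after the signal $\mu$ is added, the first alarm is at $t$. For fixed $U$ these sets are disjoint, $\mathcal E_t(U)\in\F_t$, and
\begin{equation}\label{pod}
\sum_{t=1}^LP(X\in\mathcal E_t(U))\ge\beta-o(1),
\end{equation}
where $X$ denotes the noise.\\

\noindent{\bf Step 2. The imitations.} For $1\le t\le L$ we construct vectors $d^{t,1},d^{t,2}\in\mathbb R^W$. Let $\mathbf d^tU$ be the path that equals $d^{t,1}_kU_1+d^{t,2}_kU_2$ at time $t-k$, for $0\le k<W$, and zero elsewhere. The {\em restriction of $\mathbf d^t$ to times $\le s$} means the family of coefficients $(d^{t,1}_{t-j},d^{t,2}_{t-j})$ indexed by $j\le s$. We need three properties.

(a) $\langle d^{t,i},c\rangle=\gamma_iC(t)/C^*(L)$. So adding $\mathbf d^tU$ moves $Y_t$ by exactly $C(t)\mu$.

(b) $|d^{t,i}_k|\le\delta^{(i)}_k$ for $k\ge1$, and $d^{t,i}_0=o(1)$ uniformly in $t$.

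(c) For all integers $s$ and $\Delta\ge1$, as $t$ ranges over $[1,L]\cap[s+\Delta,s+2\Delta)$, the restriction of $\mathbf d^t$ to times $\le s$ takes at most $M=O(H^8)$ values.

Let $Q=\lceil H^4\rceil$, and let $g(j)$ be the largest power of two not exceeding $\max(1,j/Q)$. Write $\lceil t\rceil_g$ for the least multiple of $g$ that is at least $t$. In the definition of $f^i$, replace each $\one_j$, $j=\nu_n$, by the shorter indicator $\one_{j'}$ with
\[
j'=j-(\lceil t\rceil_{g(j)}-t).
\]
It covers the times in $(\lceil t\rceil_{g(j)}-j,\,t]$. Since $j-j'\le n/Q$, the change in $f^i$ has norm at most
\[
Q^{-1/2}\sum_nw_n\sqrt n=Q^{-1/2}\sum_k\delta_k(\sqrt{k+1}-\sqrt k)\le Q^{-1/2}\sigma_W=O(H^{-3/2}).
\]
Multiply the new vector by $C(t)/C^*(L)\in[-1,1]$, rounded toward zero to a multiple of $1/Q$. The error in (a) is now $O(H^{-3/2})$. Remove it by changing the entry at lag zero. By (\ref{c0}) this change is $O(1/H)$. This defines $d^{t,i}$ and proves (a) and (b).

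For (c), only indicators with $j>\Delta$ can reach a time $\le s$. For these, $g(\Delta)$ divides $g(j)$, so their left endpoints are determined by $\lceil t\rceil_{g(\Delta)}$. This number takes $O(Q)$ values on an interval of length $\Delta$, and the rounded multiplier takes $O(Q)$ values.\\

\noindent{\bf Step 3. The likelihood ratios.} Let $\ell_t(s;U)$ be the likelihood ratio on $\F_s$ of $X+\mathbf d^tU$ against $X$, for fixed $U$. Let $\ell_t(s)=E_U\ell_t(s;U)$. Both are regarded as functions of a path. Fix $\rho_1\in(\rho,1)$ and define the set of paths
\[
\mathcal G_t=\Bigl\{\ell_t(s)\le\Bigl(\frac T{\max(L,t-s)}\Bigr)^{\rho_1}\ \text{ for all }t-W<s\le t\Bigr\}.
\]
We claim that
\begin{equation}\label{good}
P\bigl(X+\mathbf d^tU\in\mathcal G_t\ \text{ for all }1\le t\le L\bigr)\to1 .
\end{equation}

Index the vectors $d^{t,i}$ by time, and form the vector ($q=1$) or matrix ($q=2$)
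\[
J^t=\rho\sqrt{2H}\,\bigl(a_1(d^{t,1})^{\otimes q}+a_2(d^{t,2})^{\otimes q}\bigr).
\]
Let $J^{t,s}$ keep only the entries whose time indices are all at most $s$. Put $Z_j=\langle X_j,v\rangle$ if $q=1$, and $Z_{ij}=(\langle X_i,X_j\rangle-N\one\{i=j\})/\sqrt{2N}$ if $q=2$. Norms and inner products of matrices are taken entry by entry. We first show that, with probability tending to one, for all $t\le L$ and $t-W<s\le t$,
\begin{equation}\label{lan}
\ln\ell_t(s)(X+\mathbf d^tU)\le\tfrac12\|J^{t,s}\|^2+\langle J^{t,s},Z\rangle+o(H).
\end{equation}

For $q=1$ this is an identity with no remainder. For $q=2$, let $F$ be the matrix with the two columns $(2\rho a_i\sqrt{H/N})^{1/2}d^{t,i}$, restricted to times $\le s$. Put $\Sigma=F'F$, so that $\|\Sigma\|=O(\eta)$ with $\eta=\sqrt{H/N}\to0$. Write a path $x$ as a matrix with one row for each time, and let $\zeta$ have rows $\zeta_1,\zeta_2$. Integrating over $U$ gives
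\[
\ln\ell_t(s)(x)=-\frac N2\ln\det(I+\Sigma)+\frac12\tr\bigl[(I+\Sigma)^{-1}F'xx'F\bigr].
\]
At $x=X+F\zeta$ we have $F'xx'F=N(\Sigma+\Sigma^2)+\Xi_1+\Xi_2$, where
\[
\Xi_1=F'(XX'-NI)F,\qquad\Xi_2=\Sigma(\zeta\zeta'-NI)\Sigma+F'X\zeta'\Sigma+\Sigma\zeta X'F .
\]
The entries of these $2\times2$ matrices are sums of $N$ independent centered quadratic forms in normal variables. There are at most $e^{2H}$ pairs $(t,s)$, and $H=o(N)$. Bernstein's inequality therefore gives, with probability tending to one and for all pairs,
\[
\|\Xi_1\|=O(\eta\sqrt{NH})=O(H),\qquad\|\Xi_2\|=O(\eta^{3/2}\sqrt{NH})=o(H).
\]
Since $\tr\Sigma-\ln\det(I+\Sigma)\le\frac12\tr\Sigma^2$, the log likelihood ratio is at most $\frac N4\tr\Sigma^2+\frac12\tr\Xi_1+o(H)$. This is (\ref{lan}), because $J^{t,s}=\sqrt{N/2}\,FF'$.

Next, let $J$ be a fixed vector or symmetric matrix with $\|J\|=O(\sqrt H)$, and let $J^s$ be its restriction to times $\le s$. Then $\langle J^s,Z\rangle=E[\langle J,Z\rangle|\F_s]$ is a martingale. If $q=2$, diagonalizing $J$ gives
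\[
\ln Ee^{z\langle J,Z\rangle}\le\frac{z^2\|J\|^2}{2(1-z\|J\|\sqrt{2/N})},\qquad 0\le z\|J\|<\sqrt{N/2}.
\]
If $q=1$, the left side equals $z^2\|J\|^2/2$. By Doob's inequality, for $0<y=O(H)$,
\begin{equation}\label{doob}
P\Bigl(\max_s\langle J^s,Z\rangle>\|J\|\sqrt{2y}+o(H)\Bigr)\le e^{-y},
\end{equation}
where the remainder is $\|J\|y\sqrt{2/N}$ if $q=2$ and zero if $q=1$.

Split $J^t=J^t_{\rm old}+J^t_{\rm new}$, where $J^t_{\rm old}=J^{t,-L}$. Every entry of the new part involves a lag below $2L$. On these lags $\delta^{(2)}$ has norm $o(1)$, by (\ref{west}). Hence (b) and (\ref{west}) give, uniformly in $t$ and $s$,
\[
\|J^t_{\rm new}\|^2\le2\rho^2H\bigl((1-\lambda)^2B(u)+o(1)\bigr),\qquad
\|J^{t,s}_{\rm old}\|^2\le2\rho^2H\bigl(1-B(u_{\max(L,t-s)})+o(1)\bigr).
\]
By (c) with $s=-L$ and $\Delta=L+1$, the old part takes at most $M$ values as $t$ varies. Apply (\ref{doob}) to the old parts with $y=\ln(MH)$, and to the new parts with $y=\ln(LH)$. With probability tending to one, for all $t$ and $s$,
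\[
\langle J^{t,s}_{\rm old},Z\rangle\le o(H),\qquad\langle J^{t,s}_{\rm new},Z\rangle\le2\rho H(1-\lambda)\lambda B(u)+o(H).
\]
If $s\le-L$, the new part is absent. Since $B(x)\ge x$, the right side of (\ref{lan}) is then at most $\rho\ln(T/(t-s))+o(H)$. If $s>-L$, then $t-s<2L$, and the right side of (\ref{lan}) is at most
\[
\rho H\bigl[1-B(u)+(1-\lambda)^2B(u)+2\lambda(1-\lambda)B(u)\bigr]+o(H)=\rho H(1-u)+o(H).
\]
In both cases the bound is $\rho\ln(T/\max(L,t-s))+o(H)$. Because $\ln(T/W)\sim(1-\omega)H$ and $\rho<\rho_1$, this proves (\ref{good}).\\

\noindent{\bf Step 4. False alarms.} For $1\le t\le L$ define the $\F_t$-measurable function
\[
\Lambda_t(x)=\one_{\mathcal G_t}(x)\,E_U\bigl[\ell_t(t;U)(x)\,\one\{x-\mathbf d^tU\in\mathcal E_t(U)\}\bigr].
\]
By (a), $\Lambda_t(x)>0$ implies that the path $x$, with no signal added, has $Y_t\in\mathcal S$. By a change of variables, (\ref{pod}), (\ref{good}) and the disjointness of the $\mathcal E_t(U)$,
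\begin{equation}\label{mass}
\sum_{t=1}^LE_0^*\Lambda_t=\sum_{t=1}^LP\bigl(X\in\mathcal E_t(U),\ X+\mathbf d^tU\in\mathcal G_t\bigr)\ge\beta-o(1).
\end{equation}

For $s\le t$, let $p_t(s,U,x)$ be the probability of $\mathcal E_t(U)$ when the path agrees with $x$ up to time $s$ and continues with independent noise. Then $\sum_tp_t(s,U,x)\le1$. Integrating over the observations after time $s$, the second factor of $\Lambda_t$ has conditional expectation
\[
E_U\bigl[\ell_t(s;U)(x)\,p_t(s,U,x-\mathbf d^tU)\bigr].
\]
Consider a class of values of $t$ for which $\mathbf d^t$ has the same restriction to times $\le s$. They share the function $\ell_t(s;U)$ and the shifted past. The sum of the last display over the class is therefore at most the common value $\ell_t(s)(x)$. If the class lies in $[s+\Delta,s+W)$, the factors $\one_{\mathcal G_t}$ then give
\begin{equation}\label{class}
\sum_{t\in\text{class}}E_0^*[\Lambda_t|\F_s]\le\bigl(T/\max(L,\Delta)\bigr)^{\rho_1}.
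\end{equation}
The values $t\ge s+W$ form a single class with $\ell_t(s)=1$, so together they contribute at most one.

Let $n=\lfloor T/L\rfloor$. Extend $\Lambda_t$ to $1\le t\le nL$ by translating the whole construction by multiples of $L$. Fix $s$ and consider $\sum_{t\ge s}E_0^*[\Lambda_t|\F_s]$. The terms with $t\ge s+W$ contribute at most one for each block, hence at most $n$. The term $t=s$ is at most $(T/L)^{\rho_1}=o(n)$. Divide the remaining terms into $O(H)$ ranges $[s+\Delta,s+2\Delta)$, with $\Delta<W$ a power of two. Such a range meets at most $3\max(L,\Delta)/L$ blocks, and by (c) it has at most $M$ classes in each. By (\ref{class}), it contributes at most
\[
3M\,\frac{\max(L,\Delta)}L\Bigl(\frac T{\max(L,\Delta)}\Bigr)^{\rho_1}\le3M\,\frac TL\Bigl(\frac WT\Bigr)^{1-\rho_1}=o(n/H).
\]
Thus Lemma \ref{clump} applies to the events $\{Y_t\in\mathcal S\}$ with $K=n(1+o(1))$. Together with (\ref{mass}), it gives
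\[
P_0^*(\tau\le T)\ge\beta-o(1).
\]
This contradicts admissibility. Hence $R^*\ge(1-o(1))rH=(\kappa_q(\omega)-o(1))\ln W$. \qed

\section*{References}
\begin{description}
\item[{\rm Abelson, R. P. and Tukey, J. W. (1963)}] Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. {\em Annals of Mathematical Statistics} {\bf 34}: 1347--1369.
\item[{\rm Aldous, D. (1989)}] {\em Probability Approximations via the Poisson Clumping Heuristic}. Springer, New York.
\item[{\rm Apley, D. W. and Chin, C.-H. (2007)}] An optimal filter design approach to statistical process control. {\em Journal of Quality Technology} {\bf 39}: 93--117.
\item[{\rm Bauer, P. and Hackl, P. (1978)}] The use of MOSUMS for quality control. {\em Technometrics} {\bf 20}: 431--436.
\item[{\rm Boucheron, S., Lugosi, G., and Massart, P. (2013)}] {\em Concentration Inequalities}. Oxford University Press.
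\item[{\rm Bovier, A. and Kurkova, I. (2004)}] Derrida's generalized random energy models 2: models with continuous hierarchies. {\em Annales de l'Institut Henri Poincar\'e (B)} {\bf 40}: 481--495.
\item[{\rm Bramson, M. (1978)}] Maximal displacement of branching Brownian motion. {\em Communications on Pure and Applied Mathematics} {\bf 31}: 531--581.
\item[{\rm Chan, H. P. and Walther, G. (2013)}] Detection with the scan and the average likelihood ratio. {\em Statistica Sinica} {\bf 23}: 409--428.
\item[{\rm D\"umbgen, L. and Spokoiny, V. G. (2001)}] Multiscale testing of qualitative hypotheses. {\em Annals of Statistics} {\bf 29}: 124--152.
\item[{\rm Ehrhard, A. (1983)}] Sym\'etrisation dans l'espace de Gauss. {\em Mathematica Scandinavica} {\bf 53}: 281--301.
\item[{\rm Fang, M. and Zeitouni, O. (2012)}] Branching random walks in time inhomogeneous environments. {\em Electronic Journal of Probability} {\bf 17}, no. 67.
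\item[{\rm Gastwirth, J. L. (1966)}] On robust procedures. {\em Journal of the American Statistical Association} {\bf 61}: 929--948.
\item[{\rm Han, D. and Tsung, F. (2004)}] A generalized EWMA control chart and its comparison with the optimal EWMA, CUSUM and GLR schemes. {\em Annals of Statistics} {\bf 32}: 316--339.
\item[{\rm Knoth, S., Woodall, W. H., and Tercero-G\'omez, V. G. (2022)}] The case against generally weighted moving average (GWMA) control charts. {\em Quality Engineering} {\bf 34}. arXiv:2107.00224.
\item[{\rm Lai, T. L. (1974)}] Control charts based on weighted sums. {\em Annals of Statistics} {\bf 2}: 134--147.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992)}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34}: 46--53.
\item[{\rm Noonan, J. and Zhigljavsky, A. (2020)}] Power of the MOSUM test for online detection of a transient change in mean. {\em Sequential Analysis} {\bf 39}: 269--293.
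\item[{\rm Roberts, S. W. (1959)}] Control chart tests based on geometric moving averages. {\em Technometrics} {\bf 1}: 239--250.
\item[{\rm Sheu, S.-H. and Lin, T.-C. (2003)}] The generally weighted moving average control chart for detecting small shifts in the process mean. {\em Quality Engineering} {\bf 16}: 209--231.
\item[{\rm Siegmund, D. and Yakir, B. (2000)}] Tail probabilities for the null distribution of scanning statistics. {\em Bernoulli} {\bf 6}: 191--213.
\item[{\rm Sokolov, G., Spivak, V. S., and Tartakovsky, A. G. (2023)}] Detecting an intermittent change of unknown duration. {\em Sequential Analysis} {\bf 42}.
\item[{\rm Srivastava, M. S. and Wu, Y. (1993)}] Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean. {\em Annals of Statistics} {\bf 21}: 645--670.
\item[{\rm Wu, Y. and Siegmund, D. (2022)}] Sequential detection of transient signals in high dimensional data stream. arXiv:2206.11731.
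\item[{\rm Wu, Y. and Wu, W. B. (2022)}] Sequential detection of common change in high-dimensional data stream. arXiv:2206.11727.
\item[{\rm Zucker, D. M. and Lakatos, E. (1990)}] Weighted log rank type statistics for comparing survival curves when there is a time lag in the effectiveness of treatment. {\em Biometrika} {\bf 77}: 853--864.
\end{description}

\end{document}
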